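\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\up}{\overline{\delta}}
\newcommand{\lo}{\underline{\delta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Welfare Analysis from Stationarity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a stationary dynamic model, average welfare can be computed without knowing the dynamics. This paper determines what stationarity implies for every other linear welfare metric, such as the indirect effect in the decomposition of \citet{CNS}. We show that the per-period value function of any stationary model with discount factor $\beta$ equals that of a static model, with permanent types and i.i.d.\ states, whose discount factor is $\beta\ln(1/\beta)/(1-\beta)$. No smaller number has this property. Consequently, the welfare bounds implied by a cross-section are the values of two Bayesian persuasion problems, up to optimal constants that differ by half a percent when $\beta=0.99$. For panels of any length we give the exact identified set without a Markov assumption. For long panels that look Markov, and patient agents, its endpoints have an asymptotically exact closed form in long-run variances. The cross-sectional bounds are estimable at the root-$n$ rate in any state dimension.
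\end{abstract}

\maketitle

\section{Introduction}

Welfare in a dynamic model is a sum over an infinite future, while data cover a finite window. \citet{CNS}, henceforth CNS, study weighted averages of the value function under a stationary state distribution. They observe that when the weight is time-invariant, the metric is a known multiple of a weighted mean of the per-period reward, so the dynamics drop out. For other weights, including the one that separates direct from indirect effects, they extrapolate one-period transitions by the Markov property. That step is unavailable if the data are a cross-section. It is invalid if a persistent state variable, such as health or fatigue, is unobserved.

This paper asks how much of a welfare metric is determined by stationarity and the data alone. A first answer is to bound each unobserved period separately by the Fr\'echet--Hoeffding or Cauchy--Schwarz inequality. This can be too conservative by an arbitrarily large factor, because one stationary process must produce all the covariances at once.

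Our first result is a static representation. Call a model static if each agent has a permanent type and draws states independently over time given the type. Every stationary model with discount factor $\beta$ has the same per-period value function as a static model with the same cross-section and discount factor
\begin{align}
\label{eq:lambda}
\lambda=\frac{\beta\ln(1/\beta)}{1-\beta}\in(\beta,1),
\end{align}
and $\lambda$ cannot be lowered. Thus cycles, state dependence and hidden persistent shocks generate no welfare profile that permanent heterogeneity cannot generate with slightly more patience. A type can be read as a signal about the state. It follows that welfare bounds from a cross-section are governed by the disclosure problem of \citet{RayoSegal}. It also follows that the observation of CNS has a converse.

The second result is an exact formula for the identified set from $T$ periods, for every $T$ and $\beta$. Each endpoint is the value of a convex program built from a nonlinear version of the doubly robust moment of CNS. With a cross-section, the program searches over a monotone function of one scalar, whatever the dimension of the state. Its sample analog converges at the root-$n$ rate.

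The third result concerns data that would pass every test of the Markov assumption. Suppose the $T$ observed periods have exactly the law of a uniformly ergodic Markov chain, and put $q=\beta^{T-1}$. As $T\to\infty$ and $\beta\to1$ at any relative rates, the true metric minus its Markov extrapolation ranges between
\begin{align}
\label{eq:intro}
\frac{q}{1-q^2}\big(q\,\sigma_{w\zeta}\pm\sigma_w\sigma_\zeta+o(1)\big).
\end{align}
Here $\sigma_w^2$, $\sigma_\zeta^2$ and $\sigma_{w\zeta}$ are the long-run variances and covariance of the weight and the reward. The period-by-period bound is wider by a factor of order $\min\{T,(1-\beta)^{-1}\}$.

\subsection{Literature Review}

The closest work is \citet{Chen}, who extends the sensitivity analysis of \citet{CC} to latent-state dynamics. That paper varies a transition kernel over a Kullback--Leibler ball while preserving its stationary law. Its dual program involves entropic optimal transport and retains an outer optimization over the value function. It handles structural restrictions that we do not impose, as does the partial identification approach of \citet{BerryCompiani}. We take the reward as given and allow every stationary process. In return, the value function is eliminated, and we obtain explicit descriptions of the bounds and of the dynamics that attain them.

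\citet{Dardanoni} and \citet{KanburStiglitz} rank transition matrices with a common stationary law by the lifetime welfare they produce. Sharp bounds on a single covariance with given marginals are classical \citep{CSS}. When the weight and the reward are the same indicator, our lower bound from a cross-section is the ground state energy of the lattice problem in \citet{Hubbard}. To our knowledge, the static representation, its optimal constant, and the sharp formula \eqref{eq:intro} are new.

The static problem we arrive at is due to \citet{RayoSegal}. Its dual over monotone curves appears in \citet{RochetVila} and is developed by \citet{KramkovXu}. A different reduction from a stationary process to persuasion, for a forecasting game, is given by \citet{JainPerchet}.

Several ingredients of our proofs are borrowed. The static representation uses a rate conservation argument \citep{Miyazawa}. The exact formula treats continuation value as a state \citep{SpearSrivastava} in a linear program over invariant laws \citep{Manne}, and its use of convex test functions parallels weak optimal transport \citep{GRST}. The outer bound for long panels combines the martingale approximation of \citet{GordinLifsic} with a variance argument in the tradition of \citet{Shiller}.

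Section \ref{sec:setup} defines the problem. Section \ref{sec:static} gives the static representation, Section \ref{sec:exact} the exact bounds, and Section \ref{sec:long} the formula for long panels. Section \ref{sec:est} treats estimation, and Section \ref{sec:concl} closes with open questions. All proofs are in Appendix \ref{sec:proofs}.

\section{Setup}
\label{sec:setup}

The observed state $X_t=(S_t,K)$ takes values in a Polish space. Its component $K$ is time-invariant and may be a constant. A \emph{model} is any strictly stationary law for $(X_t)_{t\in\mathbb Z}$. We do not require $X_t$ to be Markov, so it may be the observed part of a larger state. Write $X=X_0$, and let $\|\cdot\|$ be the mean square norm.

The discount factor $\beta\in(0,1)$, the reward $\zeta(x)$ and the weight $w(x)$ are given, and $\zeta(X)$ and $w(X)$ are square integrable. Write $\zeta_t=\zeta(X_t)$ and $w_t=w(X_t)$. The value function and the welfare metric are
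\begin{align}
\label{eq:target}
V(X)=\sum_{t\ge0}\beta^t\,\E[\zeta_t\mid X],\qquad
\delta=\E[w(X)V(X)]=\sum_{t\ge0}\beta^t\,\E[w_0\zeta_t].
\end{align}
By iterated expectations, $\delta$ is unchanged if $V$ also conditions on state variables that only the agent sees. We call $(1-\beta)V$ the \emph{per-period value function}.

The data reveal the law $\mu$ of $Z=(X_0,\dots,X_{T-1})$, and $T=1$ is a cross-section. The \emph{identified set} consists of the values of $\delta$ over all models consistent with $\mu$. Mixtures of models are models, so this set is an interval. Its endpoints are denoted $\lo_T$ and $\up_T$.

\begin{example}[Welfare of a Time-Varying Group]
\label{ex:group}
Let $w$ be the indicator of a set of states, such as current unemployment. Then $\delta/\E[w(X)]$ is the average welfare of the agents who are now in that set.
\end{example}

\begin{example}[Indirect Effect]
\label{ex:indirect}
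Let $\pi^1$ and $\pi^0$ be the stationary densities of the state under treatment and control, with common support, and let $V^1$ be the treated value function. The indirect effect of CNS is $\int V^1(s)\{\pi^1(s)-\pi^0(s)\}\,ds$. In the treated population this is \eqref{eq:target} with the mean zero weight $w=1-\pi^0/\pi^1$.
\end{example}

\begin{remark}[Scope]
\label{rm:scope}
As in the general framework of CNS, the reward is an identified function of the observed state. It may be an observed outcome such as earnings, or a utility whose parameters come from other data. Hidden states may affect transitions in any way but do not enter the reward. Sharpness is relative to this framework. If optimal choice by agents is also imposed, our bounds remain valid but need not be sharp.
\end{remark}

\section{Static Representation of Welfare Metrics}
\label{sec:static}

\subsection{Static Representation}

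A \emph{type} is a random element $\eta$ of a Polish space, jointly distributed with $X$. The associated \emph{static model} draws $(\eta,K)$ once and then draws the $X_t$ independently from the law of $X$ given $(\eta,K)$. It has the same cross-section as the original model. At discount factor $b$, its per-period value function is
\begin{align}
\label{eq:staticvalue}
(1-b)\,\zeta(X)+b\,\E\big[\,\E[\zeta(X)\mid\eta,K]\;\big|\;X\big].
\end{align}

\begin{theorem}[Static Representation]
\label{thm:static}
Let $\lambda$ be given by \eqref{eq:lambda}.

(1) For every model and reward there is a scalar type $\eta$ such that $\eta=\E[\zeta(X)\mid\eta,K]$ and
\begin{align}
\label{eq:rep}
(1-\beta)V(X)=(1-\lambda)\,\zeta(X)+\lambda\,\E[\eta\mid X].
\end{align}

(2) For every $b\in[0,\lambda)$ there are a finite Markov chain and a reward for which $(1-\beta)V$ is not of the form \eqref{eq:staticvalue} for any type.
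\end{theorem}

The type in part (1) is explicit. Let rewards accrue continuously within each period. Then $\eta$ is realized per-period lifetime welfare, measured from a uniformly drawn instant in the current period. It does not depend on the weight, so for all $w$ simultaneously
\begin{align*}
\delta=(1-\beta)^{-1}\,\E\Big[\big\{(1-\lambda)w(X)+\lambda\,\E[w(X)\mid\eta,K]\big\}\,\zeta(X)\Big].
\end{align*}
When $w$ depends only on $K$, this is the formula in Corollary 5.1 of CNS. The chain in part (2) is a replacement cycle: output declines gradually, and one period of output is lost at each renewal.

\subsection{Bounds from a Cross-Section}

Let $c=\E[w(X)\zeta(X)]$ and define
\begin{gather*}
R(\eta)=\E\big[\,\E[w(X)\mid\eta,K]\;\E[\zeta(X)\mid\eta,K]\,\big],\\
G_+=\sup_\eta R(\eta)-c,\qquad G_-=c-\inf_\eta R(\eta).
\end{gather*}
Maximizing $R$ over signals $\eta$ is the sender's problem in \citet{RayoSegal}, and minimizing it is the same problem with $-w$ in place of $w$. Full disclosure yields $c$. Hence $G_+$ and $G_-$ are the nonnegative gains from withholding information. They depend only on the law of $X$.

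\begin{corollary}[Persuasion Bounds]
\label{cor:persuasion}
The endpoints of the identified set from a cross-section satisfy
\begin{align}
\label{eq:sandwich}
\beta G_+\le(1-\beta)\up_1-c\le\lambda G_+,\qquad
\beta G_-\le c-(1-\beta)\lo_1\le\lambda G_- .
\end{align}
For each $\beta$, neither the constant $\beta$ nor the constant $\lambda$ can be improved.
\end{corollary}

The ratio $\lambda/\beta$ is $1.026$ at $\beta=0.95$ and $1.005$ at $\beta=0.99$. At conventional discount factors, permanent heterogeneity therefore accounts for almost all of the identified set.

\begin{corollary}[Point Identification]
\label{cor:point}
A cross-section identifies $\delta$ if and only if
\[
\Var(w(X)\mid K)\cdot\Var(\zeta(X)\mid K)=0\quad\text{almost surely.}
\]
\end{corollary}

In Example \ref{ex:indirect}, the two cross-sections identify the total effect. By Corollary \ref{cor:point}, they identify its split into direct and indirect parts only if $\pi^0=\pi^1$ or the treated reward is constant.

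\begin{example}[Example \ref{ex:group}, Continued]
Let $K$ be constant and the reward binary, with $p_{ij}=\Pr(w=i,\zeta=j)>0$. Then
\[
G_+=\frac{p_{10}\,p_{01}}{p_{10}+p_{01}},\qquad G_-=\frac{p_{11}\,p_{00}}{p_{11}+p_{00}}.
\]
To see this, let $\tilde p_{ij}$ be the cell probabilities given $\eta$. Then $R(\eta)-c=\E[\tilde p_{10}\tilde p_{01}-\tilde p_{11}\tilde p_{00}]$. The integrand is at most the concave function $\tilde p_{10}\tilde p_{01}/(\tilde p_{10}+\tilde p_{01})$, so Jensen's inequality bounds $G_+$. Equality holds if $\eta$ pools the cells $10$ and $01$ and reveals the others. The argument for $G_-$ is symmetric.
\end{example}

\begin{remark}[Comparison with Period-by-Period Bounds]
\label{rm:fh}
Let $K$ be constant, and let $M$ be the largest value of $\E[w_0\zeta_t]$ over all couplings of the two marginals. Bounding each future period by $M$ gives $(1-\beta)\up_1-c\le\beta(M-c)$. With four equal cells in the example above, this is $\beta/4$, while \eqref{eq:sandwich} gives $\lambda/8$. The proof of Corollary \ref{cor:persuasion} shows that $(M-c)/G_+$ can be arbitrarily large.
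\end{remark}

\section{Exact Bounds for Any Panel Length}
\label{sec:exact}

In this section $w$ and $\zeta$ take values in $[0,1]$. This covers all bounded functions, because $\delta$ is bilinear in $(w,\zeta)$ and is identified when either one is constant. It also suffices to study $\up_T$, because $\lo_T$ equals $\E[\zeta(X)]/(1-\beta)$ minus the upper endpoint for the weight $1-w$.

Define the overlaps of $Z$ with the previous and the next window,
\[
B=(K,X_0,\dots,X_{T-2}),\qquad B_+=(K,X_1,\dots,X_{T-1}).
\]
For a cross-section, $B=B_+=K$. Let $\mathcal F$ be the set of measurable functions $F(b,y)$ that are convex, nondecreasing and $1$-Lipschitz in $y\in[0,1]$, with $F(b,0)=0$. For a candidate per-period continuation value $y$, the current value is
\[
\hat y=(1-\beta)\zeta(X)+\beta y .
\]
With $\kappa=\beta/(1-\beta)$, define the moment function
\begin{align}
\label{eq:psi}
\psi_F(Z)=\max_{y\in[0,1]}\Big\{w(X)\,\hat y+\kappa\big[F(B,\hat y)-F(B_+,y)\big]\Big\}.
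\end{align}

\begin{theorem}[Exact Identified Set]
\label{thm:exact}
For every $T\ge1$ and $\beta\in(0,1)$,
\begin{align}
\label{eq:dual}
(1-\beta)\,\up_T=\inf_{F\in\mathcal F}\E[\psi_F(Z)].
\end{align}
The endpoint is attained by a model in which a window of $T$ states, together with one hidden scalar, is a Markov process.
\end{theorem}

The program \eqref{eq:dual} is convex, and every $F\in\mathcal F$ gives a valid bound that is a simple expectation. For a cross-section, let $g=\partial_yF$, a nondecreasing function of $y$ with values in $[0,1]$. Since $\hat y-y=(1-\beta)(\zeta-y)$, equation \eqref{eq:psi} becomes
\begin{align}
\label{eq:psione}
\psi_F=w\zeta+\beta\max_{y\in[0,1]}(y-\zeta)\big(w-\bar g(y)\big),\qquad
\bar g(y)=\int_0^1 g\big(K,\,y+t(1-\beta)(\zeta-y)\big)\,dt .
\end{align}
Setting $\beta=1$ here gives the dual objective of \citet{RochetVila} and \citet{KramkovXu}, up to sign and the term $w\zeta$.

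\begin{remark}[Relation to the Dynamic Dual Representation]
Take a linear $F(b,y)=(1-\beta)\alpha(b)y$ and put $v=\hat y/(1-\beta)$. The expression in braces in \eqref{eq:psi} is then $1-\beta$ times
\[
\alpha(B_+)\zeta(X)+v\,\{w(X)+\beta\alpha(B)-\alpha(B_+)\}.
\]
This is the doubly robust moment of CNS with one term shifted in time. Under the Markov assumption, their dual representation makes the residual in braces conditionally mean zero. Without it, we take the worst case over $v$. Theorem \ref{thm:exact} says that this becomes sharp once $\alpha$ may increase with the value.
\end{remark}

\section{Long Panels That Look Markov}
\label{sec:long}

We now suppose that the data contain no evidence against the Markov assumption.

\begin{assumption}
\label{ass:markov}
(1) $T\ge2$, and $\mu$ is the law of $T$ consecutive states of a stationary Markov chain with kernel $P$ and invariant law $\pi$. (2) For some $C<\infty$ and $\rho\in(0,1)$, $\sup_x\|P^m(x,\cdot)-\pi\|_{TV}\le C\rho^m$ for all $m$. (3) The functions $w$ and $\zeta$ are bounded and have mean zero.
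\end{assumption}

Let $\delta^M$ be the metric computed from this chain, which is the estimand of CNS. Adding constants to $w$ or $\zeta$ leaves $\delta-\delta^M$ unchanged, so zero means are a normalization. Condition (2) holds for every irreducible aperiodic finite chain. It makes $K$ constant, so the results should be applied within each value of $K$.

For $\beta>\rho$ define the bounded functions $V^M=\sum_{j\ge0}\beta^jP^j\zeta$ and $H=\sum_{j\ge0}\beta^{-j-1}P^jw$, and the residuals
\begin{align}
r_t&=\zeta_t+\beta V^M(X_{t+1})-V^M(X_t)=\beta\{V^M(X_{t+1})-PV^M(X_t)\},\label{eq:r}\\
s_t&=w_t+H(X_{t+1})-\beta H(X_t)=H(X_{t+1})-PH(X_t).\label{eq:s}
\end{align}
The first is the usual Bellman residual. Let $\sigma_{w\zeta}=\sum_{t\in\mathbb Z}\E[w_0\zeta_t]$, computed under the chain, and define $\sigma_w^2$ and $\sigma_\zeta^2$ in the same way.

\begin{theorem}[Sharp Error of Markov Extrapolation]
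\label{thm:long}
Let Assumption \ref{ass:markov} hold and let $q=\beta^{T-1}$.

(1) If $\beta>\rho$, every model consistent with $\mu$ satisfies
\begin{align}
\label{eq:outer}
\Big|\,\delta-\delta^M-\frac{q^2}{1-q^2}\,\E[s_0r_0]\,\Big|\le\frac{q}{1-q^2}\,\|s_0\|\,\|r_0\|.
\end{align}

(2) Fix $P$, $w$ and $\zeta$. Along any sequence with $T\to\infty$ and $\beta\to1$,
\begin{align*}
\up_T-\delta^M&=\frac{q}{1-q^2}\big(q\,\sigma_{w\zeta}+\sigma_w\sigma_\zeta+o(1)\big),\\
\lo_T-\delta^M&=\frac{q}{1-q^2}\big(q\,\sigma_{w\zeta}-\sigma_w\sigma_\zeta+o(1)\big).
\end{align*}
\end{theorem}

Part (1) uses only three second moments. Part (2) shows that the rest of the $T$-period law adds nothing to first order. The least favorable models reproduce $\mu$ exactly. In them, fluctuations in the weight reappear as fluctuations in the reward just beyond the observed window.

\begin{remark}[Magnitudes]
CNS use $\beta=0.99$ and $90$ lags in their application. With $T=91$, the leading terms in part (2) are $0.20\,\sigma_{w\zeta}\pm0.48\,\sigma_w\sigma_\zeta$. For data that look i.i.d., the period-by-period Cauchy--Schwarz bound is $\pm\beta^T\sigma_w\sigma_\zeta/(1-\beta)$, or about $\pm40\,\sigma_w\sigma_\zeta$. The remaining uncertainty still matters for Example \ref{ex:indirect}, because $\delta^M$ stays bounded as $\beta\to1$ when the weight has mean zero. If $\sigma_w\sigma_\zeta>0$, the width of the identified set vanishes along the sequences in part (2) exactly when $T(1-\beta)\to\infty$. The welfare estimates that CNS report have time-invariant weights and are not subject to this error.
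\end{remark}

\section{Estimation and Inference}
\label{sec:est}

Consider an i.i.d.\ cross-section $Z^1,\dots,Z^n$. We estimate $\up_1$ by the sample analog of \eqref{eq:dual},
\[
\widehat\delta=(1-\beta)^{-1}\inf_{F\in\mathcal F}\frac1n\sum_{i=1}^n\psi_F(Z^i).
\]
Let $\Psi$ be the closure of $\{\psi_F:F\in\mathcal F\}$ in the supremum norm, and let $\Psi^*$ be the set of minimizers of $\E[\psi(Z)]$ over $\Psi$.

\begin{theorem}[Dimension-Free Rate]
\label{thm:est}
Suppose $T=1$, $w$ and $\zeta$ take values in $[0,1]$, and $K$ takes $J$ values.

(1) There is a universal constant $C$ such that, with probability at least $1-\iota$,
\[
(1-\beta)\,|\widehat\delta-\up_1|\le C\sqrt{J/n}+\sqrt{\ln(1/\iota)/(2n)}.
\]

(2) $\sqrt n\,(1-\beta)(\widehat\delta-\up_1)$ converges in law to $\min_{\psi\in\Psi^*}\mathbb G(\psi)$, where $\mathbb G$ is a centered Gaussian process with covariance $\Cov(\psi(Z),\psi'(Z))$.
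\end{theorem}

No smoothness or sparsity is required, and the bound in part (1) depends on neither $\beta$ nor the dimension of $S$. The limit is normal when the elements of $\Psi^*$ agree almost surely. Since every $F$ gives a valid bound, one may also choose $F$ on one fold and report an upper confidence limit for $\E[\psi_F(Z)]$ on another.

\begin{remark}[Estimated Weight and Reward]
If $(w,\zeta)$ is replaced by $(\tilde w,\tilde\zeta)$ with values in $[0,1]$, then by \eqref{eq:target} the quantity $(1-\beta)\delta$ changes by at most $\E|\tilde w-w|+\E|\tilde\zeta-\zeta|$ in every model. The same bound therefore holds for the endpoints. This bound is of first order in the estimation error; we do not debias it.
\end{remark}

\section{Conclusions}
\label{sec:concl}

Stationarity restricts every linear welfare metric, and the restrictions can be described exactly. With a cross-section, arbitrary dynamics do little more than permanent heterogeneity, and the bounds come from a static persuasion problem. With a long panel that looks Markov, the possible error of extrapolation is determined by $\beta^{T-1}$ and the long-run covariance matrix of the weight and the reward. It remains open how much optimal choice by agents narrows these bounds, and how to debias them for estimated rewards.

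\appendix

\section{Proofs}
\label{sec:proofs}

Throughout, $Y_t=(1-\beta)\sum_{j\ge0}\beta^j\zeta_{t+j}$, where the series converges in mean square. The process $(X_t,Y_t)$ is stationary, and
\begin{align}
\label{eq:Y}
Y_0=(1-\beta)\zeta_0+\beta Y_1,\qquad \E[Y_0\mid X]=(1-\beta)V(X),\qquad \E[w_0Y_0]=(1-\beta)\delta.
\end{align}

\subsection{Proofs for Section \ref{sec:static}}

\begin{proof}[Proof of Theorem \ref{thm:static}]
Steps 1 and 2 prove part (1). Steps 3 and 4 prove part (2).

\textbf{Step 1.} For $u\in[0,1]$ let $\eta_u=\zeta_0+\beta^u(Y_1-\zeta_0)$. Then $\eta_0=Y_1$, $\eta_1=Y_0$ and
\[
\partial_u\eta_u=\ln(1/\beta)\,(\zeta_0-\eta_u).
\]
Let $\tau$ be uniform on $[0,1]$ and independent of the process, and set $\eta=\eta_\tau$. Take a bounded measurable $h$ and a bounded continuous $\phi$ with antiderivative $\Phi$. Then
\begin{align*}
\ln(1/\beta)\,\E[h(K)\phi(\eta)(\zeta_0-\eta)]
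&=\E\Big[h(K)\int_0^1\partial_u\Phi(\eta_u)\,du\Big]\\
&=\E\big[h(K)\{\Phi(Y_0)-\Phi(Y_1)\}\big]=0,
\end{align*}
because $(K,Y_0)$ and $(K,Y_1)$ have the same law and $\Phi$ is Lipschitz. Hence $\E[\zeta_0\mid\eta,K]=\eta$.

\textbf{Step 2.} We have $\E[\beta^\tau]=(1-\beta)/\ln(1/\beta)=\beta/\lambda$. By \eqref{eq:Y},
\[
\lambda\,\E[\eta-\zeta_0\mid X]=\beta\,\E[Y_1-\zeta_0\mid X]=\E[Y_0-\zeta_0\mid X]=(1-\beta)V(X)-\zeta(X),
\]
which is \eqref{eq:rep}.

\textbf{Step 3.} Let $X$ be uniform on $\{0,\dots,m\}$, let $X_{t+1}=X_t+1$ modulo $m+1$, and let $K$ be constant. Set $y(0)=\beta$ and $\zeta(0)=w(0)=0$. For $1\le x\le m$ set
\[
y(x)=1-\frac{(x-1)(1-\beta)}{m},\qquad \zeta(x)=y(x)+\frac{\beta}{m},\qquad w(x)=-\frac1{\zeta(x)}.
\]
Then $y(0)=\beta y(1)$, and $y(x+1)=y(x)-(1-\beta)/m$ for $1\le x\le m$, with addition modulo $m+1$. Thus $y(x)=(1-\beta)\zeta(x)+\beta y(x+1)$ at every state, and so $y=(1-\beta)V$. As $m\to\infty$,
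\begin{align}
\label{eq:cycle}
(m+1)\,\E[w\,(y-\zeta)]=\sum_{x=1}^m\frac{\beta}{m\,\zeta(x)}\longrightarrow\frac{\beta}{1-\beta}\int_\beta^1\frac{dz}{z}=\lambda .
\end{align}

\textbf{Step 4.} For any type let $\tilde\zeta=\E[\zeta\mid\eta]$, which is almost surely positive on $\{\zeta>0\}$. Since $1-a\le1/a-1$ for $a>0$,
\begin{align}
\E[w\,(\tilde\zeta-\zeta)]&=\E\big[1\{\zeta>0\}(1-\tilde\zeta/\zeta)\big]
\le\E\big[1\{\zeta>0\}(\zeta/\tilde\zeta-1)\big]\nonumber\\
&=\Pr(\tilde\zeta>0)-\Pr(\zeta>0)\le\frac1{m+1}.\label{eq:cyclestatic}
\end{align}
If $y$ had the form \eqref{eq:staticvalue}, the left side of \eqref{eq:cycle} would equal $b(m+1)\E[w(\tilde\zeta-\zeta)]\le b$. For $b<\lambda$ this fails when $m$ is large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:persuasion}]
\textbf{Step 1.} Multiply \eqref{eq:rep} by $w(X)$ and take expectations. Every model then satisfies $(1-\beta)\delta-c=\lambda\{R(\eta)-c\}$ for some type $\eta$. Conversely, by \eqref{eq:staticvalue} with $b=\beta$, the static model of any type satisfies $(1-\beta)\delta-c=\beta\{R(\eta)-c\}$. These two facts give \eqref{eq:sandwich}.

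\textbf{Step 2.} In the cycle above, $G_+\le1/(m+1)$ by \eqref{eq:cyclestatic}, so \eqref{eq:cycle} shows that $\lambda$ cannot be lowered. Next let $w=\zeta$ be Bernoulli with mean $p$, and let $K$ be constant. Then $c=p$ and $G_-=p(1-p)$. All terms in \eqref{eq:target} are nonnegative, so $\lo_1\ge p$ and
\[
c-(1-\beta)\lo_1\le\beta p=\beta G_-/(1-p).
\]
Letting $p\to0$ shows that $\beta$ cannot be raised. Changing the sign of $w$ exchanges the two endpoints.

\textbf{Step 3.} For Remark \ref{rm:fh}, build the cycle with a parameter $\beta'$ in place of $\beta$. Then $G_+\le1/(m+1)$, while
\[
(m+1)(M-c)\ge(m+1)\,\E[w_0(\zeta_1-\zeta_0)]=1+\sum_{x=1}^{m-1}\frac{1-\beta'}{m\,\zeta(x)}\longrightarrow1+\ln(1/\beta').
\]
Neither $M$ nor $G_+$ depends on the discount factor, and $\beta'$ can be arbitrarily small.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:point}]
By \eqref{eq:sandwich}, $\delta$ is identified if and only if $R(\eta)$ does not depend on $\eta$. The stated condition gives $R(\eta)=c$ for every $\eta$, by conditioning on $K$.

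Conversely, suppose $R$ is constant. Take $f(X)$ with $|f|\le1$ and $\E[f\mid K]=0$, and let $\eta=\pm1$ with conditional probabilities $(1\pm f(X))/2$. Then $\E[w\mid\eta,K]=\E[w\mid K]+\eta\,\Cov(w,f\mid K)$, and likewise for $\zeta$. Comparison with a constant type gives $\E[\Cov(w,f\mid K)\,\Cov(\zeta,f\mid K)]=0$. Multiplying $f$ by indicators of events determined by $K$ gives
\[
\Cov(w,f\mid K)\,\Cov(\zeta,f\mid K)=0\quad\text{almost surely.}
\]
By centering, scaling and truncation, this extends to every square integrable $f$. The choice $f=w$ yields $\Cov(w,\zeta\mid K)=0$. The choice $f=w+\zeta$ then yields the stated condition.
\end{proof}

\subsection{Proof for Section \ref{sec:exact}}

We use two published results. The minimax theorem of \citet{Fan} implies that $\max_\gamma\inf_F\mathcal L=\inf_F\max_\gamma\mathcal L$ when $\gamma$ ranges over a compact convex set, $F$ ranges over a convex set, and $\mathcal L$ is affine in each argument and continuous in $\gamma$. The second result is a measurable version of Strassen's theorem.

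\begin{lemma}[{\citealp[Theorem 1.3(ii) and Proposition 2.3]{LV}}]
\label{lem:strassen}
Let $\nu'_b$ and $\nu_b$ be probability kernels from a measurable space to $[0,1]$ with $\int(u-k)_+\,\nu'_b(du)\le\int(u-k)_+\,\nu_b(du)$ for all $b$ and all $k\in[0,1]$. Then there is a kernel that assigns to each $b$ a law of $(U',U)$ with marginals $\nu'_b$ and $\nu_b$ under which $\E[U\mid U']\ge U'$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $\theta$ denote the right side of \eqref{eq:dual}.

\textbf{Step 1.} In any model consistent with $\mu$, take $y=Y_1$ in \eqref{eq:psi}, so that $\hat y=Y_0$. The pairs $(B,Y_0)$ and $(B_+,Y_1)$ have the same law. Hence $\E[\psi_F(Z)]\ge\E[w_0Y_0]=(1-\beta)\delta$ for every $F$. It remains to construct a model with $(1-\beta)\delta\ge\theta$.

\textbf{Step 2.} Let $\Gamma$ be the set of laws of $(Z,y)$ with $Z\sim\mu$ and $y\in[0,1]$. It is convex and weakly compact. Let $\mathcal L(\gamma,F)$ be the expectation under $\gamma\in\Gamma$ of the expression in braces in \eqref{eq:psi}.

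That expression is bounded, measurable in $Z$ and uniformly Lipschitz in $y$. By linear interpolation in $y$, it is a uniform limit of finite sums $\sum_if_i(Z)h_i(y)$ with $f_i$ bounded and $h_i$ continuous. Each $f_i$ can be approximated in $L^1(\mu)$ by bounded continuous functions. Since the law of $Z$ is fixed, $\mathcal L$ is continuous in $\gamma$.

Choosing the smallest maximizer in \eqref{eq:psi} shows that $\max_\gamma\mathcal L(\gamma,F)=\E[\psi_F(Z)]$. By the minimax theorem there is $\gamma^*\in\Gamma$ with $\mathcal L(\gamma^*,F)\ge\theta$ for all $F\in\mathcal F$.

\textbf{Step 3.} Work under $\gamma^*$, and recall that $B$ and $B_+$ have the same law. Let $\nu_b^+$ be the law of $y$ given $B_+=b$, and $\nu_b$ the law of $\hat y$ given $B=b$. Define
\[
d(b)=\max_{k\in[0,1]}\Big\{\int(u-k)_+\,\nu_b^+(du)-\int(u-k)_+\,\nu_b(du)\Big\},
\]
and let $k(b)$ be the smallest maximizer. The function $F(b,u)=(u-k(b))_+$ belongs to $\mathcal F$, so
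\begin{align}
\label{eq:penalty}
\theta\le\E[w(X)\hat y]-\kappa\,\E[d(B)].
\end{align}
Since $0\le d(b)\le\int u\,\nu_b^+(du)$, there is a smallest $\ell(b)\in[0,1]$ with $\int(u-\ell(b))_+\,\nu_b^+(du)=d(b)$. The functions $d$, $k$ and $\ell$ are measurable, because the integrals are measurable in $b$ and continuous in the threshold. Let $\nu'_b$ be the law of $\min\{u,\ell(b)\}$ under $\nu_b^+$. For $k\in[0,1]$,
\[
\int(u-k)_+\,\nu'_b(du)=\Big(\int(u-k)_+\,\nu_b^+(du)-d(b)\Big)_+\le\int(u-k)_+\,\nu_b(du).
\]
Thus Lemma \ref{lem:strassen} applies to $\nu'_b$ and $\nu_b$.

\textbf{Step 4.} Define a transition from $(Z_t,y_t)$ as follows. Let $b_t$ be the value of $B_+$ at $Z_t$. Draw $U$ from the coupling of Lemma \ref{lem:strassen} at $b_t$, conditionally on $U'=\min\{y_t,\ell(b_t)\}$. Then draw $(Z_{t+1},y_{t+1})$ from $\gamma^*$ conditionally on $(B,\hat y)=(b_t,U)$.

If $(Z_t,y_t)\sim\gamma^*$, then $(b_t,U)$ has the law of $(B,\hat y)$ under $\gamma^*$. Hence $\gamma^*$ is invariant. In the stationary chain, consecutive windows agree on their overlap and share the same $K$. Their first entries $X_t$ therefore form a model with $Z_t=(X_t,\dots,X_{t+T-1})\sim\mu$.

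Let $\E_t$ denote expectation given the chain up to time $t$, and let $e_t=(y_t-\ell(b_t))_+$. Then $\E[e_t]=\E[d(B)]$ and $\E_t[\hat y_{t+1}]\ge y_t-e_t$. Consequently
\[
\hat y_t\le(1-\beta)\zeta_t+\beta e_t+\beta\,\E_t[\hat y_{t+1}].
\]
Iterating gives $\hat y_0\le\E_0[Y_0]+\sum_{t\ge0}\beta^{t+1}\E_0[e_t]$. Multiply by $w_0\in[0,1]$ and take expectations to obtain
\[
\E[w_0\hat y_0]\le(1-\beta)\delta+\kappa\,\E[d(B)].
\]
Together with \eqref{eq:penalty}, this gives $(1-\beta)\delta\ge\theta$.
\end{proof}

\subsection{Proofs for Section \ref{sec:long}}

\begin{proof}[Proof of Theorem \ref{thm:long}(1)]
Fix a model consistent with $\mu$. Write $H_t=H(X_t)$ and $N_t=\sum_{j\ge0}\beta^jr_{t+j}$.

\textbf{Step 1.} Telescoping \eqref{eq:r} gives $N_0=\sum_{j\ge0}\beta^j\zeta_j-V^M(X_0)$, so $\delta-\delta^M=\E[w_0N_0]$. By \eqref{eq:s}, $w_0=s_0-H_1+\beta H_0$. Stationarity and $N_0=r_0+\beta N_1$ give
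\[
\E[H_1N_0]=\E[H_1r_0]+\beta\,\E[H_0N_0].
\]
Also $\E[H_1r_0]=\E[s_0r_0]$, because $\E[r_0\mid X_0]=0$. Therefore
\begin{align}
\label{eq:bias}
\E[s_0N_0]=\delta-\delta^M+\E[s_0r_0].
\end{align}

\textbf{Step 2.} The pairs $(s_i,r_i)$ with $0\le i\le T-2$ are functions of $Z$ and are martingale differences under $\mu$. Define
\[
\tilde s=\sum_{i=0}^{T-2}\beta^is_i,\qquad\tilde r=\sum_{i=0}^{T-2}\beta^ir_i,\qquad D=\sum_{i=0}^{T-2}\beta^{2i}.
\]
Then $\|\tilde s\|^2=D\|s_0\|^2$, $\|\tilde r\|^2=D\|r_0\|^2$ and $\E[\tilde s\tilde r]=D\,\E[s_0r_0]$. For $i\le T-2$ we have $N_0=\sum_{j<i}\beta^jr_j+\beta^iN_i$, and so $\E[s_iN_0]=\beta^i\,\E[s_0N_0]$. Hence $\E[\tilde sN_0]=D\,\E[s_0N_0]$.

\textbf{Step 3.} Since $N_0=\tilde r+qN_{T-1}$,
\[
(1-q^2)N_0-\tilde r=q\,(N_{T-1}-qN_0).
\]
Stationarity gives $\|N_0\|=\|N_{T-1}\|$, and therefore $\|N_{T-1}-qN_0\|=\|N_0-qN_{T-1}\|=\|\tilde r\|$. Multiply the display by $\tilde s$, take expectations, apply the Cauchy--Schwarz inequality and divide by $D$:
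\[
\big|(1-q^2)\,\E[s_0N_0]-\E[s_0r_0]\big|\le q\,\|s_0\|\,\|r_0\|.
\]
Substituting \eqref{eq:bias} proves \eqref{eq:outer}.
\end{proof}

For part (2), let $\Sigma$ be the long-run covariance matrix of $f=(w,\zeta)$ under the chain. We use the following standard facts \citep{GordinLifsic}. With $h=\sum_{j\ge0}P^jf$, the vector $h(X_1)-Ph(X_0)$ has covariance matrix $\Sigma$. Moreover, $L^{-1/2}\sum_{u<L}f(X_u)$ converges to $N(0,\Sigma)$ in law and in second moments. We also use the lemma of \citet{Berbee}: given random elements $W$ and $Q$, there is a copy $W^*$ of $W$, independent of $Q$, such that $\Pr(W^*\ne W)$ is the total variation distance between the law of $(W,Q)$ and the product of its marginals.

Choose $a_w,a_\zeta\in\mathbb R^2$ with $|a_w|=\sigma_w$, $|a_\zeta|=\sigma_\zeta$ and $a_w'a_\zeta=\sigma_{w\zeta}$. For a block length $L$, define
\[
\bar w_j=L^{-1/2}\sum_{u=0}^{L-1}\beta^{-u}w_{jL+u},\qquad
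\bar\zeta_j=L^{-1/2}\sum_{u=0}^{L-1}\beta^{u}\zeta_{jL+u}.
\]

\begin{lemma}[Gaussian Coupling]
\label{lem:couple}
Let $L\to\infty$ and $\beta^L\to1$. The segment $(X_0,\dots,X_L)$ of the chain can be coupled with $\xi\sim N(0,I_2)$ so that $\xi$ is independent of $(X_0,X_L)$ and
\[
\|\bar w_0-a_w'\xi\|+\|\bar\zeta_0-a_\zeta'\xi\|\to0.
\]
\end{lemma}

\begin{proof}
Let $m=\lfloor\sqrt L\rfloor$ and $W=L^{-1/2}\sum_{u=m}^{L-m}f(X_u)$. The autocovariances are absolutely summable, so $\|\sum_uc_uw_u\|^2\le C'\sum_uc_u^2$ for a constant $C'$ and all coefficients $c_u$, and likewise for $\zeta$. It follows that $\|(\bar w_0,\bar\zeta_0)-W\|\to0$. Also $W$ converges to $N(0,\Sigma)$ in law and in second moments. Hence it converges in the quadratic Wasserstein distance, and $|W|^2$ is uniformly integrable.

By Assumption \ref{ass:markov}(2), the law of $(X_0,W,X_L)$ is within $2C\rho^m$ in total variation of the product of its three marginals. The law of $(X_0,X_L)$ is within $C\rho^L$ of $\pi\otimes\pi$. Berbee's lemma therefore gives a copy $W^*$ of $W$, independent of $(X_0,X_L)$, with $\Pr(W^*\ne W)\to0$. By uniform integrability, $\|W^*-W\|\to0$. Finally, draw $\xi$ given $W^*$, using fresh randomness, so that $W^*$ and $(a_w'\xi,a_\zeta'\xi)$ are optimally coupled.
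\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}(2)]
\textbf{Step 1.} As $\beta\to1$, the pair $(H,V^M)$ converges uniformly to $h$. The covariance matrix of $(s_0,r_0)$ thus converges to $\Sigma$. By \eqref{eq:outer}, the identified set lies between the claimed endpoints. The remaining steps construct models that reach them.

\textbf{Step 2.} Let
\[
L=\big\lfloor\min\{T,(1-\beta)^{-1}\}^{1/2}\big\rfloor,\qquad p=\lceil T/L\rceil+1.
\]
Then $L\to\infty$, $L/T\to0$ and $\beta^L\to1$. Block $j$ consists of the dates $jL,\dots,(j+1)L$. Any $T$ consecutive dates lie within $p$ consecutive blocks.

Fix a sign. Let $O$ be a symmetric orthogonal matrix with $a_w'Oa_\zeta=\pm\sigma_w\sigma_\zeta$. A reflection that sends the direction of $a_\zeta$ to that of $\pm a_w$ will do, and any reflection will do if either vector is zero. Draw $\xi_0,\dots,\xi_{p-1}$ independently from $N(0,I_2)$, and extend them to all integers by $\xi_{j+p}=O\xi_j$. This sequence is stationary, and terms whose indices are distinct modulo $p$ are mutually independent.

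Independently of the $\xi_j$, draw the skeleton $(X_{jL})_{j\in\mathbb Z}$ as a stationary chain with kernel $P^L$. Given all these variables, fill in the blocks independently. For block $j$ use the conditional law, in the coupling of Lemma \ref{lem:couple}, of the segment given its endpoints and $\xi=\xi_j$.

In that coupling $\xi$ is independent of the endpoints. Hence each pair (block $j$, $\xi_j$) has the law in Lemma \ref{lem:couple}. Now take blocks whose indices are distinct modulo $p$, and integrate out their $\xi_j$. Given the skeleton, these blocks are independent bridges of the original chain. So they have exactly the joint law that they have under the chain. In particular, every window of $T$ dates has law $\mu$.

The constructed process is invariant under a shift by $L$. Shifting it by an independent uniform draw from $\{0,\dots,L-1\}$ gives a stationary model consistent with $\mu$.

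\textbf{Step 3.} With expectations taken before the random shift, the metric of this model is
\[
\delta=\frac1L\sum_{0\le u\le t<L}\beta^{t-u}\,\E[w_u\zeta_t]+\sum_{j\ge1}\beta^{jL}\,\E[\bar w_0\bar\zeta_j].
\]
The same formula gives $\delta^M$ when expectations are taken under the chain, which we denote by $\E^M$. By Step 2, the two formulas agree term by term unless $j$ is a multiple of $p$. With $\tilde q=\beta^{pL}$,
\[
\delta-\delta^M=\sum_{i\ge1}\tilde q^{\,i}\big(\E[\bar w_0\bar\zeta_{ip}]-\E^M[\bar w_0\bar\zeta_{ip}]\big).
\]
Since $\xi_{ip}=O^i\xi_0$, Lemma \ref{lem:couple} gives $\E[\bar w_0\bar\zeta_{ip}]=a_w'O^ia_\zeta+o(1)$ uniformly in $i$. Blocks $0$ and $ip$ are at least $T$ dates apart, so $|\E^M[\bar w_0\bar\zeta_{ip}]|$ is at most a constant times $L\rho^{T}=o(1)$, again uniformly in $i$. Using $O^2=I_2$,
\[
\delta-\delta^M=\frac{\tilde q}{1-\tilde q^2}\big(\tilde q\,\sigma_{w\zeta}\pm\sigma_w\sigma_\zeta+o(1)\big).
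\]

\textbf{Step 4.} We have $T-1\le pL\le T+2L$. Hence $1\ge\tilde q/q\ge\beta^{2L+1}\to1$. By Bernoulli's inequality,
\[
1\le\frac{1-\tilde q^2}{1-q^2}\le\frac{pL}{T-1}\to1.
\]
So $\tilde q$ may be replaced by $q$ in the conclusion of Step 3.
\end{proof}

\subsection{Proof for Section \ref{sec:est}}

\begin{proof}[Proof of Theorem \ref{thm:est}]
\textbf{Step 1.} Fix a value of $K$ and suppress it. Call two nondecreasing functions $g_1,g_2:[0,1]\to[0,1]$ $\epsilon$-close if
\[
g_1(u)\le g_2(u+\epsilon)+\epsilon\quad\text{and}\quad g_2(u)\le g_1(u+\epsilon)+\epsilon\qquad\text{for all }u\in[0,1-\epsilon].
\]
For $\epsilon=1/m$, each $g$ is $\epsilon$-close to the step function $u\mapsto\lfloor m\,g(\lfloor mu\rfloor/m)\rfloor/m$. There are at most $2^{2m+1}$ such step functions.

\textbf{Step 2.} We show that $\epsilon$-close functions give values of \eqref{eq:psione} that differ by at most $2\epsilon$. Let $\varphi_i(y)=\beta(y-\zeta)(w-\bar g_i(y))$.

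If $|y-\zeta|\le\epsilon/\beta$, then $\varphi_1(y)\le\epsilon=\varphi_2(\zeta)+\epsilon$. If $y>\zeta+\epsilon/\beta$, put $y^*=y-\epsilon/\beta$. Replacing $y$ by $y^*$ lowers each argument of $g$ in \eqref{eq:psione} by at least $\epsilon$. Thus $\bar g_2(y^*)\le\bar g_1(y)+\epsilon$, and
\[
\varphi_2(y^*)\ge\beta(y^*-\zeta)\big(w-\bar g_1(y)-\epsilon\big)\ge\varphi_1(y)-2\epsilon.
\]
If $y<\zeta-\epsilon/\beta$, then $y^*=y+\epsilon/\beta$ satisfies $\bar g_2(y^*)\ge\bar g_1(y)-\epsilon$, which gives the same conclusion. Maximizing over $y$ and exchanging $g_1$ and $g_2$ proves the claim.

\textbf{Step 3.} By Steps 1 and 2, $\Psi$ is covered by $2^{J(2m+1)}$ balls of radius $2/m$ in the supremum norm. Its metric entropy at scale $\epsilon\le1$ is therefore at most a universal multiple of $J/\epsilon$. By \eqref{eq:psione}, its elements take values in $[0,1]$. So $\Psi$ is compact and Donsker, and the entropy integral bound \citep[Sections 2.5 and 2.14]{vdVW} gives
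\[
\E\sup_{\psi\in\Psi}\Big|\frac1n\sum_{i=1}^n\psi(Z^i)-\E[\psi(Z)]\Big|\le C\sqrt{J/n}.
\]
By Theorem \ref{thm:exact}, this supremum bounds $(1-\beta)|\widehat\delta-\up_1|$. Changing one observation changes it by at most $1/n$, so McDiarmid's inequality gives part (1).

For part (2), the empirical process converges weakly to $\mathbb G$ in the space of continuous functions on $\Psi$. On that space the minimum is Hadamard directionally differentiable, and its derivative in a given direction is the minimum of that direction over the set of minimizers \citep{Shapiro}. The delta method gives the result.
\end{proof}

\end{document}
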